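# The Cost of Not Normalising: Sharp Bounds for Universal Prediction of Selected Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that some bits of a sequence follow a computable rule and the rest are arbitrary. Lattimore, Hutter and Gavane showed that the normalised Solomonoff prior learns the rule, while the unnormalised prior $\mathbf M$ may not. We determine how large this failure can be. On every such sequence, $\mathbf M$ gives probability at most $u$ to at most a fraction $u+o(1)$ of the selected bits. Its average error is therefore asymptotically at most $1/2$, and its average log loss at most one nat, whatever the rule and the universal machine. We construct examples showing that these bounds are sharp, and prove that every universal semimeasure attains the first up to a constant factor. The same methods determine the effect of normalisation on code length. An $n$-bit string with normalised code length $\Lambda$ can have unnormalised code length of order $\Lambda\ln(n/\Lambda)$, and no more, for $\Lambda$ from order $\ln\ln n$ up to $n/2$.

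**Contents**

1. Introduction
2. Notation and Definitions
3. $\mathbf M$ Is at Least Half Right on Selected Bits
4. $\mathbf M$ Can Be Half Wrong on Selected Bits
5. Every Universal Semimeasure Fails on Selected Bits
6. $\mathbf M_{norm}$ Saves a Logarithmic Factor
7. Discussion

A. Table of Notation

## 1 Introduction

A predictor reads a sequence one bit at a time and gives a probability for the bit that comes next. Solomonoff's predictor uses the conditionals of the universal semimeasure $\mathbf M$. These almost surely approach the true probabilities when the data come from a computable measure [Sol78].

Often only part of the data is regular. In classification, a simple rule may compute the labels from inputs about which nothing is assumed. An extreme case is
$$\mathbf 0\ 101\ \mathbf 0\ 011\ \mathbf 0\ 110\ \mathbf 0\ 000\ \mathbf 0\ 111\ \mathbf 0\ 010\ \cdots\tag{1}$$
where every label is $0$ and the inputs between the labels are arbitrary.

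Lattimore, Hutter and Gavane [LHG11] discovered that normalisation matters for such problems. The sum $\mathbf M(0|x)+\mathbf M(1|x)$ can be less than one, and dividing by it gives a measure $\mathbf M_{norm}$. They proved that $\mathbf M_{norm}$ learns the bits selected by any correct recursive rule. They also found a sequence in which each even bit repeats the preceding bit, yet $\liminf_n\mathbf M(\omega_{2n}|\omega_{<2n})<1$.

Bauwens and Kuznetsov [BK26] have since made the positive result quantitative. The total error of $\mathbf M_{norm}$ up to time $n$ can be unbounded, but is at most polylogarithmic in $n$. The negative result has been applied to computability [LH15] and to embedded agents [WH25], but to our knowledge its size has remained unknown. It gives an unspecified error at an unspecified infinite set of positions. In the other direction, [LHG11] remarks only that the probabilities stay above some positive constant. So $\mathbf M$ might be right on nearly all selected bits, or there might be a rule for which it gives every one of them probability below $10^{-6}$. It is also suggested in [BK26] that some universal semimeasures escape the counterexample.

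The answer is given by the uniform distribution. We show that the probabilities $\mathbf M$ assigns to selected bits are, asymptotically and in distribution, no smaller than uniform draws from $[0,1]$. This holds on every individual sequence obeying the rule. On sequences like (1), with longer inputs, suitable universal machines come arbitrarily close to the uniform distribution. Moreover, no universal semimeasure escapes. Each makes large errors on a positive fraction of the even bits of some sequence whose even bits eventually all repeat their predecessors.

We then turn to whole strings. That $\mathbf M_{norm}/\mathbf M$ is unbounded goes back to Solovay (see [LV08, §4.5] and [LHG11, Lemma 14]). We show that the ratio can be exponential in the length, and that even the *logarithms* of the two priors differ by an unbounded factor. We find the order of that factor for every universal semimeasure, and the exact trade-off between the two loss rates when the alphabet and machine may vary.

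Several ingredients come from earlier work. Lemma 11 adapts the leftmost random sequence of Hutter and Muchnik [HM07]. Lemma 14 combines the diagonalisation in [LHG11, Lemma 14] with iterated thresholds as in Bauwens [Bau14] and a reserve held as a threat as in Andreev and Kumok [AK16]. The test functions in Theorem 8 are known in statistics as calibrators of $p$-values [VW21]. The main new tool is Lemma 9, which yields all the upper bounds.

## 2 Notation and Definitions

We mostly follow the notation of [LHG11]. For background see [LV08].

**Strings.** $\mathcal X$ is a finite alphabet and $\mathcal B=\{0,1\}$. The empty string is $\epsilon$ and the length of $x$ is $\ell(x)$. We write $x_{1:n}=x_1\cdots x_n$ and $x_{<n}=x_{1:n-1}$. Two strings are *incomparable* if neither is a prefix of the other. The symbols $\stackrel\times\le$, $\stackrel\times\ge$ and $\stackrel\times=$ denote relations that hold up to positive constant factors.

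**Complexity.** $K(\cdot)$ is prefix complexity. For a computable or enumerable function it is the length of a shortest prefix program computing or enumerating it.

**Definition 1 (Semimeasures).** A *semimeasure* is a function $\nu:\mathcal X^*\to[0,1]$ with $\nu(x)\ge\sum_b\nu(xb)$ for all $x$. We put $\nu(b|x):=\nu(xb)/\nu(x)$. It is *enumerable* if it can be computably approximated from below.

**Definition 2 (Universality).** An enumerable semimeasure $\mathbf M$ is *universal* if $\mathbf M\stackrel\times\ge\nu$ for each enumerable semimeasure $\nu$. A *Solomonoff prior* is the output distribution, on fair coin flips, of a monotone machine that simulates any monotone machine when a suitable fixed string is prepended to the input.

Throughout, $\mathbf M$ is an arbitrary universal semimeasure, and implied constants may depend on it. As usual we fix uniformly computable rational-valued semimeasures $0=\mathbf M_0\le\mathbf M_1\le\cdots$ with limit $\mathbf M$.

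**Definition 3 (Normalisation).** Let $\mathbf M_{norm}(\epsilon):=1$ and $\mathbf M_{norm}(b|x):=\mathbf M(xb)/\sum_{b'}\mathbf M(xb')$. The two code lengths of $x$ are
$$H(x):=-\ln\mathbf M(x),\qquad L(x):=-\ln\mathbf M_{norm}(x).$$

Thus $H$ is a priori complexity in nats, and $L\le H$.

**Definition 4 (Patterns).** A *pattern* is a total recursive function $f$ assigning to each string a set $f(x)\subseteq\mathcal X$. Position $n$ of $\omega$ is *selected* if $f(\omega_{<n})\neq\emptyset$. The sequence *obeys* $f$ if $\omega_n\in f(\omega_{<n})$ at every selected position. If $n_1<n_2<\cdots$ are these positions, we write
$$p_i:=\sum_{b\in f(\omega_{<n_i})}\mathbf M(b|\omega_{<n_i}).$$

The rules of [LHG11] are the binary patterns that name at most one bit. For them, $p_i=\mathbf M(\omega_{n_i}|\omega_{<n_i})$. At the other extreme, every sequence obeys $f\equiv\mathcal X$, and $p_i$ is then the conditional probability that the sequence continues at all.

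**Theorem 5.** *The following facts are standard* [LV08, §4.5; WSH11].

1. *The enumerable semimeasures with value $1$ at $\epsilon$ are exactly the output distributions of probabilistic algorithms that print symbols one at a time.*
2. *$\mathbf M(x)\stackrel\times\ge2^{-K(\nu)}\nu(x)$ for all enumerable semimeasures $\nu$, with a constant independent of $\nu$.*
3. *Every Solomonoff prior $U$ is universal. If $A$ is as in part 1, then $U-cA$ is a semimeasure for some $c>0$, and $2^{-m}U+(1-2^{-m})A$ is a Solomonoff prior for every integer $m\ge1$.*

We use the positive result on selected bits once, in Theorem 12.

**Theorem 6** ([LHG11, Theorem 10]; see also [BK26, Theorem 1.1]). *If $\omega$ obeys a binary pattern that names at most one bit and selects infinitely many positions, then $\mathbf M_{norm}(\omega_{n_i}|\omega_{<n_i})\to1$.*

## 3 $\mathbf M$ Is at Least Half Right on Selected Bits

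We begin with the limit that no counterexample can pass. The alphabet in this section is arbitrary.

**Theorem 7.** *Let $\omega$ obey $f$ and have at least $k\ge1$ selected positions. Put $D:=K(f)+\ln k+1$ and $E:=\sqrt{kD}+D$. Then*
$$\#\{i\le k:p_i\le u\}\le uk+O(E)\quad\text{for all }u\in[0,1],\tag{2}$$
$$\sum_{i\le k}(1-p_i)\le\frac k2+O(E),\qquad\sum_{i\le k}\ln\frac1{p_i}\le k+O(E).\tag{3}$$
*The implied constants depend only on $\mathbf M$.*

The leading terms depend on neither the pattern nor the machine. They are the values expected if the $p_i$ were independent and uniform on $[0,1]$. More generally, the $p_i$ pass every computable product test that looks for values smaller than uniform.

**Theorem 8.** *Let $g=(g_1,g_2,\ldots)$ be a computable sequence of continuous non-increasing functions $(0,1]\to[0,\infty)$ with $\int_0^1g_i\le1$. If $\omega$ obeys $f$ and has at least $k$ selected positions, then*
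$$\prod_{i\le k}g_i(p_i)\stackrel\times\le2^{K(f)+K(g)}.$$

To see why, picture the programs that have printed $x$ going on to print the selected symbol, one after another. When a fraction $u$ of them have done so, the conditional probability is $u$. We can afford to multiply the weight of the program arriving at that moment by $g_i(u)$, because $g_i$ has integral at most one. If small $p_i$ were too common, the reweighted semimeasure would beat $\mathbf M$.

The difficulty is that $\mathbf M_t(x)$ also grows. The conditional probabilities, and hence the multipliers, move both up and down with $t$. The next lemma shows that it suffices to pay for these movements at each node separately.

**Lemma 9.** *Let $\alpha\in(0,1]$ be rational and put $d_s(x):=\mathbf M_s(x)^\alpha-\mathbf M_{s-1}(x)^\alpha$. Let $\varphi_t(xb)\ge0$ be uniformly computable reals such that, for all $x$ and $T$,*
$$\sum_{b\in\mathcal X}\sum_{s=1}^Td_s(xb)\max_{s\le t\le T}\varphi_t(xb)\le\mathbf M_T(x)^\alpha.\tag{4}$$
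*Then there is a semimeasure $\nu$, enumerable uniformly in $\alpha$ and $\varphi$, with*
$$\nu(x)\ge\mathbf M_t(x)^\alpha\prod_{n=1}^{\ell(x)}\varphi_t(x_{1:n})\quad\text{for all }x\text{ and }t\ge1.$$

*Proof.* Write $R_t(x)$ for the product and define
$$\nu_T(x):=\sum_{s=1}^Td_s(x)\max_{s\le t\le T}R_t(x).$$
This is computable and non-decreasing in $T$. Taking $t=T$ in each maximum gives $\nu_T(x)\ge\mathbf M_T(x)^\alpha R_T(x)$. Also $\nu_T(\epsilon)=\mathbf M_T(\epsilon)^\alpha\le1$. It remains to show that $\sum_b\nu_T(xb)\le\nu_T(x)$, since then $\nu:=\lim_T\nu_T$ is as required.

Fix $x$ and $T$. For $r>0$ let $\tau(r)$ be the last $t\in\{1,\ldots,T\}$ with $R_t(x)>r$, or $0$ if there is none. Then $\max_{s\le t\le T}R_t(x)>r$ exactly when $s\le\tau(r)$. Hence
$$\nu_T(x)=\int_0^\infty\sum_{s\le\tau(r)}d_s(x)\,dr=\int_0^\infty\mathbf M_{\tau(r)}(x)^\alpha\,dr.\tag{5}$$
Since $R_t(x)>r$ implies $t\le\tau(r)$, we have for $s\le t\le T$
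$$R_t(xb)=\int_0^\infty\mathbf 1[R_t(x)>r]\,\varphi_t(xb)\,dr\le\int_0^\infty\max_{s\le t'\le\tau(r)}\varphi_{t'}(xb)\,dr,$$
where an empty maximum is zero. The right side does not depend on $t$. Therefore
$$\sum_b\nu_T(xb)\le\int_0^\infty\sum_b\sum_{s\le\tau(r)}d_s(xb)\max_{s\le t\le\tau(r)}\varphi_t(xb)\,dr\le\int_0^\infty\mathbf M_{\tau(r)}(x)^\alpha\,dr=\nu_T(x).$$
The second inequality is (4) with $\tau(r)$ in place of $T$, and the equality is (5). ∎

*Proof of Theorem 8.* Take $\alpha=1$. If $f(x)=\emptyset$, put $\varphi_t(xb):=1$, so that (4) is the semimeasure inequality.

Otherwise let $i$ be the number of prefixes of $x$, including $x$, on which $f$ is non-empty. Put $P_t:=\sum_{b\in f(x)}\mathbf M_t(xb)$ and
$$\varphi_t(xb):=\begin{cases}g_i\big(P_t/\mathbf M_t(x)\big)&\text{if }b\in f(x)\text{ and }P_t>0,\\0&\text{otherwise.}\end{cases}$$
Condition (4) is trivial if $P_T=0$. If $P_T>0$, let $u_s:=P_s/\mathbf M_T(x)$, so that $0=u_0\le\cdots\le u_T\le1$. For $P_s>0$ and $s\le t\le T$ we have $P_t/\mathbf M_t(x)\ge u_s$. As $g_i$ is non-increasing, the left side of (4) is at most
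$$\mathbf M_T(x)\sum_{s:u_s>0}(u_s-u_{s-1})\,g_i(u_s)\le\mathbf M_T(x)\int_0^1g_i\le\mathbf M_T(x).$$

Now apply Lemma 9 to $x=\omega_{1:n_k}$ and let $t\to\infty$. By continuity and Theorem 5,
$$\mathbf M(x)\prod_{i\le k}g_i(p_i)\le\nu(x)\stackrel\times\le2^{K(f)+K(g)}\,\mathbf M(x).$$
Dividing by $\mathbf M(x)$ completes the proof. ∎

*Proof of Theorem 7.* Let $\lambda$ be the largest power of two not exceeding $\min\{1/2,\sqrt{D/k}\}$. Then $\lambda k+D/\lambda=O(E)$ and $K(\lambda)=O(D)$.

For (2) we may round $u$ up to a multiple of $1/k$. Let $h$ equal $1$ up to $u$, equal $0$ from $u+1/k$ on, and be linear in between. Use $g_i:=1+\lambda(h-\int_0^1h)$ for all $i$, which has complexity $O(D)$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, Theorem 8 gives
$$\lambda\sum_{i\le k}\Big(h(p_i)-\int_0^1h\Big)-\lambda^2k\le O(D).$$
This implies (2), because $h\ge\mathbf 1_{[0,u]}$ and $\int_0^1h\le u+1/k$. Integrating (2) over $u$ gives the first bound in (3).

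For the second, use $g_i(v):=(1-\lambda)v^{-\lambda}$. Then
$$\lambda\sum_{i\le k}\ln\frac1{p_i}\le-k\ln(1-\lambda)+O(D)\le k(\lambda+\lambda^2)+O(D),$$
and we divide by $\lambda$. ∎

In particular $\limsup_ip_i=1$ whenever infinitely many positions are selected. The $\liminf$ in the negative theorem of [LHG11] therefore cannot be replaced by a $\limsup$.

## 4 $\mathbf M$ Can Be Half Wrong on Selected Bits

The next theorem shows that none of the leading terms in Theorem 7 can be lowered. The pattern is that of Equation (1) with $m$-bit inputs.

**Theorem 10.** *Let $m\ge1$, and let $f(x)=\{0\}$ if $m+1$ divides $\ell(x)$ and $f(x)=\emptyset$ otherwise. There are a Solomonoff prior $\mathbf M$ and an $\omega\in\mathcal B^\infty$ obeying $f$ such that, for all large $k$,*
$$\sup_{u\in[0,1]}\left|\frac{\#\{i\le k:p_i\le u\}}k-u\right|\le2^{2-m}.$$

As $m$ grows these distributions approach the uniform one. Together with (3), this shows that the average error approaches $1/2$ and the average log loss approaches one nat. On the same sequences the error of $\mathbf M_{norm}$ tends to zero.

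The proof uses a semimeasure that tries the possible inputs in order, and prints a label only once it has settled on the input that follows.

**Lemma 11.** *Let $U$ be a universal semimeasure and $v$ a string. Let $w^1,\ldots,w^N$ be distinct non-empty strings of equal length, and let $\pi_1,\ldots,\pi_N$ be positive rationals with sum one. There are an enumerable semimeasure $A$ with $A(\epsilon)=1$ and a sequence $\sigma\in\{1,\ldots,N\}^\infty$ with the following properties, where $x^k:=vw^{\sigma_1}\cdots w^{\sigma_k}$.*

1. *$U(x^k)\le A(x^k)=\pi_{\sigma_1}\cdots\pi_{\sigma_k}$.*
2. *$A(b|x^k)$ is the sum of $\pi_j$ over those $j\le\sigma_{k+1}$ for which $w^j$ begins with $b$.*
3. *Each $j$ occurs in $\sigma$ with limiting frequency $\pi_j$.*

*Proof.* For $\tau\in\{1,\ldots,N\}^*$ put $x(\tau):=vw^{\tau_1}w^{\tau_2}\cdots$ and $\pi(\tau):=\prod_i\pi_{\tau_i}$. Call $\tau$ *full* if $U(x(\tau))>\pi(\tau)$. The full strings form a recursively enumerable set. Let $A$ be the output distribution of this algorithm.

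1. Print $v$ and set $\tau:=\epsilon$.
2. Draw $j$ with probability $\pi_j$.
3. Wait until $\tau i$ has been found to be full for every $i<j$.
4. Print $w^j$, set $\tau:=\tau j$, and return to step 2.

The empty string is not full. If $\tau$ is not full then some $\tau j$ is not full, because
$$\sum_jU(x(\tau j))\le U(x(\tau))\le\pi(\tau)=\sum_j\pi(\tau j).$$
So we may define $\sigma_{k+1}$ as the least $j$ for which $\sigma_{1:k}j$ is not full. At $\tau=\sigma_{1:k}$, step 3 ends exactly when $j\le\sigma_{k+1}$. Properties 1 and 2 follow.

Now let step 2 draw from another positive rational probability vector $\pi'$, keeping the definition of fullness unchanged. Universality gives $\pi'(\sigma_{1:k})\stackrel\times\le U(x^k)\le\pi(\sigma_{1:k})$. Every limit point $\bar\pi$ of the frequency vectors of $\sigma$ therefore satisfies $\sum_j\bar\pi_j\ln(\pi'_j/\pi_j)\le0$. Letting $\pi'\to\bar\pi$ shows that the relative entropy of $\bar\pi$ with respect to $\pi$ is zero. Hence $\bar\pi=\pi$. ∎

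*Proof of Theorem 10.* Let $N:=2^m$ and let $U$ be a Solomonoff prior. Apply Lemma 11 with $v=\epsilon$, the $N$ words $0y$ for $y\in\mathcal B^m$, and $\pi_j=1/N$. Let $\omega$ be the limit of the $x^k$, and put
$$\mathbf M:=\tfrac1NU+\left(1-\tfrac1N\right)A.$$
This is a Solomonoff prior by Theorem 5. Write $x=x^k$ and $j=\sigma_{k+1}$. We have $A(0|x)=j/N$ and $U(x0)\le U(x)\le A(x)$, so
$$\Big(1-\frac1N\Big)\frac jN\le\mathbf M(0|x)\le\frac jN+\frac1{N-1}.$$
Thus $|p_i-\sigma_i/N|\le2/N$ for all $i$. Each value of $\sigma_i$ has limiting frequency $1/N$, so the supremum in the theorem is at most $3/N+o(1)$. ∎

Lemma 11 also strengthens [LHG11, Theorem 12] in its original setting. Let $U=\mathbf M$ be any Solomonoff prior, and take $v=0$, $w^1=0000$, $w^2=0110$ and $\pi=(\frac12,\frac12)$. Every even bit of the resulting sequence repeats its predecessor. If $\mathbf M-cA$ is a semimeasure and $\sigma_{k+1}=1$, then
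$$\mathbf M(x^k)-\mathbf M(x^k0)\ge cA(x^k)/2\ge c\,\mathbf M(x^k)/2.$$
So the error is at least $c/2$ on a quarter of the even bits, asymptotically.

The choice of machine in Theorem 10 cannot be dispensed with.

**Theorem 12.** *For every $\eta>0$ there is a binary Solomonoff prior such that $\limsup_k\frac1k\sum_{i\le k}(1-p_i)\le\eta$ for every pattern and every sequence that obeys it with infinitely many selected positions.*

*Proof.* Let $U$ be a Solomonoff prior and let $m\ge2$ be a power of two with $2/\sqrt m\le\eta$. Put $U^{(j)}(\epsilon):=1$ and $U^{(j)}(x):=\sum_{y\in\mathcal B^j}U(xy)$ for $x\ne\epsilon$. These are enumerable semimeasures, non-increasing in $j$, and $U^{(0)}=U$. So $\mathbf M:=\frac1m\sum_{j<m}U^{(j)}$ is a Solomonoff prior. For $x\neq\epsilon$, telescoping and $\mathbf M\ge U^{(m)}$ give
$$1-\mathbf M(0|x)-\mathbf M(1|x)=\frac{U(x)-U^{(m)}(x)}{m\,\mathbf M(x)}\le\frac1{m\,s(x)},\qquad s(x):=\frac{U^{(m)}(x)}{U(x)}.\tag{6}$$

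Fix $f$, $\omega$ and $0\le r<m$. The function $y\mapsto U(\omega_{1:r}y)$ is a universal semimeasure over the alphabet $\mathcal B^m$, since an algorithm printing blocks can be made to print $\omega_{1:r}$ first. Apply (2) to it, with the pattern that names the whole alphabet when $f(\omega_{1:r}y)\ne\emptyset$ and is empty otherwise. The resulting probabilities are the values $s(\omega_{<n_i})$ with $n_i-1\equiv r\pmod m$.

Summing over $r$, the indices $i$ with $s(\omega_{<n_i})\le1/\sqrt m$ have upper density at most $1/\sqrt m$. The left side of (6) therefore has upper average at most $2/\sqrt m$ over the selected positions. The remaining part of $1-p_i$ is the probability of a bit excluded by $f$, which tends to zero by Theorem 6. ∎

## 5 Every Universal Semimeasure Fails on Selected Bits

Theorem 12 makes the average error small. We now show that no universal semimeasure makes it zero. Indeed, each attains (2) up to a factor independent of $u$.

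**Theorem 13.** *For every binary universal semimeasure $\mathbf M$ there is a $c'>0$ with the following property. For each $u\in(0,1]$ there is an $\omega$ with $\omega_{2n}=\omega_{2n-1}$ for all but finitely many $n$, such that*
$$\liminf_{k\to\infty}\frac{\#\{n\le k:\mathbf M(\omega_{2n}|\omega_{<2n})\le u\}}k\ge c'u.$$

Such an $\omega$ obeys a pattern, namely repetition from some position on. By Theorem 7 the corresponding $\limsup$ is at most $u$.

This time we cannot choose $\mathbf M$, which may move its mass to the correct bit early. Whenever it does, we break the pattern, so that the mass is wasted. A universal semimeasure can afford this only finitely often.

We describe the construction in a form that also serves in Section 6. A *plan* computably assigns to each non-empty $x\in\mathcal B^*$ four proper extensions $y_1(x),z_1(x),y_2(x),z_2(x)$, with $y_i(x)$ and $z_i(x)$ incomparable for $i=1,2$.

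**Lemma 14.** *For each plan there is a $c\in(0,1]$ such that the following holds for every $j\ge2$, with $q:=2^{-j}$. There are strings $x^0=0^{2j}1,x^1,x^2,\ldots$ and positive reals $C_0\le1,C_1,C_2,\ldots$ such that each step from $k$ to $k+1$ is one of the following.*

- *A **wait**: $x^{k+1}=y_1(x^k)$, $C_{k+1}=qC_k$ and $\mathbf M(y_2(x^k))\le2qC_k$.*
- *A **turn of type** $i\in\{1,2\}$: $x^{k+1}=z_i(x^k)$ and $C_{k+1}=C_k-\mathbf M(y_i(x^k))$.*

*Let $a_k$ be the number of waits in the first $k$ steps, and $B_k:=C_0\,q^{a_k}(1-q)^{k-a_k}$. Then*

1. *$cB_k\le\mathbf M(x^k)\le C_k\le B_k$;*
2. *there are finitely many turns of type 2;*
3. *$qk/2-1/c\le a_k\le3qk+1/c$.*

*Proof.* For each $j$ we enumerate a forest of *tasks* $(x,C)$. Here $x$ is a string and $C$ is a real, given by a program approximating it from above.

1. For each integer $r\ge0$, create the root $(0^{2j}1,2^{-r})$ once $\mathbf M(0^{2j}1)>2^{-r-1}$ is verified.
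2. For each task $(x,C)$, immediately create its waiting successor $(y_1(x),qC)$.
3. For each task $(x,C)$, search by a fixed procedure for an $i\in\{1,2\}$ with $\mathbf M(y_i(x))>iqC$. For the first $i$ found, and only that one, create the turning successor $(z_i(x),C-\mathbf M(y_i(x)))$.

The inequalities in step 3 are semi-decidable, and the new real is again approximable from above.

Start at the root with least $r$, which satisfies $C_0/2<\mathbf M(x^0)\le C_0$. From each task move to the turning successor if it is ever created, and otherwise to the waiting successor. This defines $(x^k,C_k)$.

At a wait both inequalities in step 3 are false. At a turn, incomparability gives $\mathbf M(z_i(x))\le\mathbf M(x)-\mathbf M(y_i(x))$. So the steps have the stated form, and $0<\mathbf M(x^k)\le C_k$ by induction. The ratio $C_k/B_k$ starts at one and is unchanged by a wait. A turn of type $i$ multiplies it by at most $(1-iq)/(1-q)$. Hence $C_k\le B_k$.

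For the lower bound, note that the numbers $2^{-r}$ of the roots belonging to $j$ sum to less than $4\mathbf M(0^{2j}1)$. The strings $0^{2j}1$ are incomparable, so the total over all $j$ is at most $4$. For each $\gamma\in\{\frac12,1,2\}$ we can therefore run the following probabilistic algorithm.

1. Choose a root, from the forests for all $j$ together, with probability $2^{-r}/4$. To do so, allot disjoint subintervals of $[0,1]$ to the roots as they are created.
2. Extend the output to the string of the current task.
3. With probability $\gamma q$ move to the waiting successor. Otherwise move to the turning successor if and when it is created. Return to step 2.

By universality there are constants $c_\gamma>0$, independent of $j$ and $k$, with
$$c_\gamma\,C_0\,(\gamma q)^{a_k}(1-\gamma q)^{k-a_k}\le\mathbf M(x^k)\le B_k.\tag{7}$$
Taking $\gamma=1$ completes part 1. It also gives $C_k/B_k\ge c_1$. This proves part 2, since the ratio never increases and each turn of type 2 multiplies it by at most $(1-2q)/(1-q)<1$.

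Finally, $q\le1/4$ implies $\frac{1-2q}{1-q}\ge e^{-2q}$ and $\frac{1-q/2}{1-q}\ge e^{q/2}$. So (7) with $\gamma=2$ and $\gamma=\frac12$ gives
$$a_k\ln2-2qk\le\ln\frac1{c_2},\qquad(k-a_k)\frac q2-a_k\ln2\le\ln\frac1{c_{1/2}}.$$
Since $2/\ln2<3$ and $\ln2+q/2<1$, part 3 holds for small enough $c$. ∎

*Proof of Theorem 13.* Writing $b$ for the last bit of $x$, use the plan
$$y_1=xb0,\qquad z_1=xb1,\qquad y_2=xb,\qquad z_2=x(\neg b)0.$$
Let $c$ be given by Lemma 14. Choose $q=2^{-j}$ with $cu/8<q\le cu/4$, and let $\omega$ be the limit of the $x^k$.

Each $x^k$ has odd length, and each step appends an even bit followed by an odd bit. The even bit repeats its predecessor except at the finitely many turns of type 2. At a wait,
$$\mathbf M(b|x^k)\le\frac{2qC_k}{cC_k}\le u.$$
The waits have lower density at least $q/2>cu/16$, as required. ∎

The finitely many exceptions are needed, as [BK26] expected. Let $T$ be the set of strings in which every even bit repeats its predecessor, and let $U$ be universal. Put $\nu_1(x):=U(x_1x_3x_5\cdots)$ on $T$ and $\nu_1:=0$ elsewhere. Put $\nu_2:=U$ outside $T$, and for $x\in T$ let $\nu_2(x)$ be the sum of $U$ over the minimal extensions of $x$ outside $T$. Both are enumerable semimeasures, and $\nu_1\stackrel\times\ge U$ on $T$ because deleting the even bits is computable. So $(\nu_1+\nu_2)/2$ is universal. It loses no mass at odd-length strings in $T$, so its predictions there equal the normalised ones.

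## 6 $\mathbf M_{norm}$ Saves a Logarithmic Factor

We now compare the total losses of the two predictors on a whole string.

**Theorem 15.** *For every binary universal semimeasure there is a $c_0$ such that, for all large $n$ and all $\Lambda$ with $c_0\ln\ln n\le\Lambda\le n/2$,*
$$\max\{H(x):x\in\mathcal B^n,\ L(x)\le\Lambda\}\ \stackrel\times=\ \Lambda\ln\frac n\Lambda.$$

At one end of the range, there are strings with $\mathbf M_{norm}(x)\ge(\ln n)^{-c_0}$ and $\mathbf M(x)\le n^{-\Omega(\ln\ln n)}$. At the other, taking $\Lambda$ to be a small multiple of $n$ gives $\mathbf M_{norm}(x)/\mathbf M(x)\ge e^{\Omega(n)}$.

For linear losses we can also find the best bound that is valid for all machines and alphabets. Put $\psi(0):=0$ and
$$\psi(\rho):=\rho+(e^\rho-1)\ln\frac1{1-e^{-\rho}}\qquad(\rho>0).$$
This is the entropy of the geometric distribution with success probability $e^{-\rho}$. We have $0\le\psi(\rho)-\rho\le1$, and $\psi(\rho)-\rho\to1$ as $\rho\to\infty$.

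**Theorem 16.** *Let $\rho>0$. For every finite alphabet, every universal semimeasure and every $\omega$,*
$$\limsup_n\frac{L(\omega_{1:n})}n\le\rho\quad\Longrightarrow\quad\limsup_n\frac{H(\omega_{1:n})}n\le\psi(\rho).$$
*Conversely, for every $\eta>0$ there are a finite alphabet, a Solomonoff prior and an $\omega$ such that $L(\omega_{1:n})\le\rho n$ for all $n$ and $\liminf_nH(\omega_{1:n})/n\ge\psi(\rho)-\eta$.*

Both upper bounds come from Lemma 9 with $\alpha<1$.

**Lemma 17.** *Let $\alpha\in(0,1)$, $\beta>0$ and $Z\ge1$ be rationals such that*
$$(1-y)^{\alpha+\beta}\le Z(1-y^\alpha)\quad\text{for all }y\in[0,1].\tag{8}$$
*Then for all $x\in\mathcal X^*$,*
$$(1-\alpha)H(x)\le\beta L(x)+\ell(x)\ln Z+K(\alpha,\beta,Z)\ln2+O(1).$$

*Proof.* We first show that for $0<\Delta\le\mu\le F$,
$$\frac1Z\Big(\frac\mu F\Big)^\beta\big(\mu^\alpha-(\mu-\Delta)^\alpha\big)\le F^\alpha-(F-\Delta)^\alpha.\tag{9}$$
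By homogeneity take $F=1$. The binomial series $1-(1-z)^\alpha=\sum_{j\ge1}e_jz^j$ converges on $[0,1]$ and has positive coefficients. The left side of (9) equals $Z^{-1}\sum_je_j\Delta^j\mu^{\alpha+\beta-j}$, which is convex in $\ln\mu$. So it suffices to check the endpoints. At $\mu=\Delta$ the inequality is (8) with $y=1-\Delta$, and at $\mu=1$ it follows from $Z\ge1$.

Now put $S_t(x):=\sum_b\mathbf M_t(xb)$ and
$$\varphi_t(xb):=Z^{-1}\big(\mathbf M_t(xb)/S_t(x)\big)^\beta,$$
with value zero if $\mathbf M_t(xb)=0$. To verify (4), fix $x$ and $T$. For each $b$, send $s\in\{1,\ldots,T\}$ to the last $t\in[s,T]$ at which $\varphi_t(xb)$ attains its maximum on $[s,T]$. If $s$ is sent to $t$, then so is every $s'\in[s,t]$. This cuts $\{1,\ldots,T\}$ into intervals, each sent to its right endpoint.

Discard the intervals over which $\mathbf M_t(xb)$ does not increase. List the rest, for all $b$ together, in order of their right endpoints, breaking ties arbitrarily. If the $i$th interval is $(t_i',t_i]$ and belongs to $b$, put
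$$\mu_i:=\mathbf M_{t_i}(xb),\qquad\Delta_i:=\mathbf M_{t_i}(xb)-\mathbf M_{t_i'}(xb),\qquad F_i:=\Delta_1+\cdots+\Delta_i.$$
Then $\Delta_i\le\mu_i\le F_i$, because $\mu_i$ is the sum of those among the first $i$ increments that belong to $b$. Also $F_i\le S_{t_i}(x)$, because the first $i$ intervals all end by time $t_i$. By (9), the left side of (4) is
$$\sum_i\frac1Z\Big(\frac{\mu_i}{S_{t_i}(x)}\Big)^\beta\big(\mu_i^\alpha-(\mu_i-\Delta_i)^\alpha\big)\le\sum_i\big(F_i^\alpha-F_{i-1}^\alpha\big)=S_T(x)^\alpha\le\mathbf M_T(x)^\alpha.$$

Lemma 9 with $t\to\infty$ and Theorem 5 now give
$$\mathbf M(x)\stackrel\times\ge2^{-K(\alpha,\beta,Z)}\,\mathbf M(x)^\alpha\,\mathbf M_{norm}(x)^\beta\,Z^{-\ell(x)}.$$
The claim follows on taking logarithms. ∎

*Proof of Theorem 15.* For the upper bound let $j:=\lceil\log_2(n/\Lambda)\rceil+1\ge2$, and take
$$\alpha:=1-1/j,\qquad\beta:=3-\alpha,\qquad Z:=(1-2^{1-j})^{-1}.$$
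We check (8) in three cases.

1. If $y\le2^{-j}$, then $y^\alpha\le2^{1-j}$, so the right side is at least one.
2. If $2^{-j}\le y\le1/3$, then $y^\alpha\le2y$ and $(1-y)^3\le1-2y$.
3. If $y\ge1/3$, then $1-y^\alpha\ge\alpha(1-y)\ge(1-y)/2\ge(1-y)^3$.

Since $\ln Z\le2^{2-j}$, Lemma 17 shows that each $x\in\mathcal B^n$ with $L(x)\le\Lambda$ has
$$H(x)\le j\big(3\Lambda+2^{2-j}n+O(\ln j)\big)=O\big(\Lambda\ln(n/\Lambda)\big).$$

For the lower bound apply Lemma 14 to the plan $y_1=z_2=x0$ and $z_1=y_2=x1$, with $j\ge2$ now a free parameter. Each step appends one bit $b$ to a string $x$, and so increases $L$ by $\ln\big(1+\mathbf M(x\neg b)/\mathbf M(xb)\big)$.

At a wait, $\mathbf M(x^k1)\le2qC_k$ and $\mathbf M(x^k0)\ge cqC_k$, so the increase is at most $2/c$. At a turn, the child not taken has mass $C_k-C_{k+1}$, and the child taken has mass at least $cC_{k+1}$. By Bernoulli's inequality the increase is at most
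$$\ln\Big(1+\frac1c\Big(\frac{C_k}{C_{k+1}}-1\Big)\Big)\le\frac1c\ln\frac{C_k}{C_{k+1}}.$$
Over the turns among the first $k$ steps, the logarithms on the right sum to $\ln(C_0q^{a_k}/C_k)$. By part 1 of Lemma 14 this is at most $\ln(1/c)+2qk$. Also $L(x^0)\le H(x^0)=O(\ln j)$. Part 3 therefore gives a constant $d\ge1$, independent of $j$ and $k$, with
$$L(x^k)\le d\,(qk+\ln j),\qquad H(x^k)\ge\ln\frac1{B_k}\ge\Big(\frac{qk}2-\frac1c\Big)\ln\frac1q.\tag{10}$$

Choose $q=2^{-j}$ with $\Lambda/(4dn)<q\le\Lambda/(2dn)$, and put $k:=n-2j-1$, so that $\ell(x^k)=n$. Then $2\le j=O(\ln n)$. For large enough $c_0$ and $n$ we have $d\ln j\le\Lambda/2$ and $k\ge n/2$. So (10) gives $L(x^k)\le\Lambda$ and
$$H(x^k)\ge\Big(\frac\Lambda{16d}-\frac1c\Big)\ln\frac n\Lambda\ \stackrel\times\ge\ \Lambda\ln\frac n\Lambda.\qquad∎$$

*Proof of Theorem 16.* Fix a rational $\kappa>1$ and put $\Phi(\kappa):=\sup_{s\ge0}[\psi(s)-\kappa s]\in[0,1]$. For a small rational $\theta>0$ take $\alpha:=1-\theta$ and $\beta:=\kappa\theta$.

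Given $y\in(0,1)$, write $y=e^{-v}$ and $1-y=e^{-s}$, so that $yv/(1-y)=\psi(s)-s$. Taylor's theorem gives
$$y^\alpha=ye^{\theta v}\le y+\theta yv+\tfrac12\theta^2v^2\sqrt y.$$
The function $v^2\sqrt y/(1-y)$ is bounded on $(0,1)$. Uniformly in $y$, we therefore have
$$\frac{1-y^\alpha}{1-y}\ge1-\theta\big(\psi(s)-s\big)-O(\theta^2),$$
and hence
$$\ln\frac{(1-y)^{\alpha+\beta}}{1-y^\alpha}\le\theta\big(\psi(s)-\kappa s\big)+O(\theta^2).$$
So (8) holds for some rational $Z\ge1$ with $\ln Z\le\theta\Phi(\kappa)+O(\theta^2)$. Apply Lemma 17, divide by $\theta n$, let $n\to\infty$ and then let $\theta\to0$. This gives
$$\limsup_nH(\omega_{1:n})/n\le\kappa\rho+\Phi(\kappa).$$

The derivative $\psi'(s)=-e^s\ln(1-e^{-s})$ is decreasing and greater than one. So $\psi$ is concave, and the right side equals $\psi(\rho)$ at $\kappa=\psi'(\rho)$. Since $\Phi$ is finite and convex on $(1,\infty)$, it is continuous there. Approaching $\psi'(\rho)$ through rationals proves the first claim.

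For the converse take a rational $q\in(0,1-e^{-\rho})$ and the alphabet $\{1,\ldots,N\}$. Apply Lemma 11 to a Solomonoff prior $U$, with $v=\epsilon$, $w^j=j$, and $\pi_j$ proportional to $q^{N-j}$. Put $\omega:=\sigma$ and $\mathbf M:=\delta U+(1-\delta)A$, where $\delta$ is a small power of two. With $j=\sigma_{k+1}$,
$$\mathbf M_{norm}(j|x^k)\ge\frac{(1-\delta)\pi_j}{(1-\delta)(\pi_1+\cdots+\pi_j)+\delta}.$$
Now $\pi_j/(\pi_1+\cdots+\pi_j)>1-q>e^{-\rho}$. For small enough $\delta$ the right side is therefore at least $e^{-\rho}$ for every $j$, and so $L(\omega_{1:n})\le\rho n$.

On the other hand $\mathbf M(x^k)\le A(x^k)$. By properties 1 and 3 of Lemma 11, $\liminf_nH(\omega_{1:n})/n$ is at least the entropy of $\pi$. That entropy tends to $\psi(-\ln(1-q))$ as $N\to\infty$. It remains to choose $q$ close to $1-e^{-\rho}$, then $N$ large, then $\delta$ small. ∎

## 7 Discussion

**Summary.** Let $e(\mathbf M)$ be the supremum of $\limsup_k\frac1k\sum_{i\le k}(1-p_i)$ over binary patterns and the sequences that obey them with infinitely many selected positions. Theorems 7 and 13 show that
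$$0<e(\mathbf M)\le\tfrac12$$
for every universal semimeasure. Theorems 10 and 12 show that Solomonoff priors approach both ends. Behind the constant $1/2$ is the uniform distribution, which bounds the probabilities of selected bits on every sequence and can be approached arbitrarily closely.

**Consequences.** The separation found in [LHG11] is one between linear and polylogarithmic total error, and no choice of universal semimeasure removes it.

Normalisation also changes the measure of complexity. The usual variants of Kolmogorov complexity agree on $n$-bit strings up to $O(\ln n)$. By Theorem 15, $-\ln\mathbf M_{norm}$ differs from all of them by an unbounded factor. Its advantage per symbol is nevertheless limited. Theorem 7 with $f\equiv\mathcal X$ gives
$$\mathbf M_{norm}(x)\le e^{\,n+O(\sqrt{n\ln n})}\,\mathbf M(x)\qquad\text{for }\ell(x)=n\ge2,$$
however large the finite alphabet. Theorem 16 with large $\rho$ shows that the base $e$ cannot be lowered.

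**Open Questions.**

1. Theorem 10 uses long inputs between selected bits. What is the largest average error, over all Solomonoff priors, when every second bit is selected?
2. The converse in Theorem 16 uses large alphabets. What is the exact trade-off for binary sequences?
3. Is $e(\mathbf M)=1/2$ for some single universal semimeasure, and can it be a Solomonoff prior?

## A Table of Notation

| Symbol | Description |
|---|---|
| $\mathcal X$, $\mathcal B$ | A finite alphabet; the binary alphabet |
| $\epsilon$, $\ell(x)$, $\neg b$ | The empty string; the length of $x$; the bit opposite to $b$ |
| $\omega$ | An infinite sequence |
| $\mathbf M$, $U$ | Universal semimeasures |
| $\mathbf M_t$ | The approximation of $\mathbf M$ at stage $t$ |
| $\mathbf M_{norm}$ | The Solomonoff normalisation of $\mathbf M$ |
| $H(x)$, $L(x)$ | $-\ln\mathbf M(x)$ and $-\ln\mathbf M_{norm}(x)$ |
| $K$ | Prefix complexity |
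| $f$, $n_i$ | A pattern; its $i$th selected position |
| $p_i$ | The probability $\mathbf M$ gives to the prediction of $f$ at position $n_i$ |
| $e(\mathbf M)$ | The worst-case average error on selected bits |
| $\psi(\rho)$ | The entropy of the geometric distribution with success probability $e^{-\rho}$ |
| $\stackrel\times\le$, $\stackrel\times\ge$, $\stackrel\times=$ | Relations up to positive constant factors |
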